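\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[round]{natbib}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\hmu}{\hat{\mu}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title{A short proof of strong duality for robust risk evaluation\\ with a causality constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note gives a short proof of Han's strong duality theorem for worst-case expectations over a causal optimal transport ball. We encode the reference measure, the transport budget, causality and the dual value in one sublinear functional. The Hahn--Banach and Riesz theorems produce a measure dominated by this functional, and that measure is an optimal causal plan. The proof uses no minimax theorem, transport duality, weak compactness, measurable selection or change of topology. It also removes the lower bound on the objective, and it adapts to the duality with structural information. An example shows that the growth condition on the cost cannot be omitted.
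\end{abstract}

\section{Introduction}

An expected loss is only as reliable as the measure under which it is computed. A common safeguard is to report its largest value over all measures that can be reached from a reference measure within a transport budget. For time series, it is natural to forbid transports that look into the future. Duality makes such worst-case values computable, because it replaces the search over measures by a maximization along each path. This note is about the proof of that duality.

For classical optimal transport (OT), the dual formula is due to \citet{esfahani2018}, \citet{blanchet2019} and \citet{gao2023}, and \citet{zhang2022} found a short proof. Causal optimal transport (COT) adds a non-anticipativity constraint \citep{lassalle2018}, which \citet{backhoff2017} expressed through a linear space of test functions. Duality for COT between two fixed marginals is now known in great generality; see \citet{krsek2024} and the references there. In risk evaluation the second marginal is free. \citet[Theorem 3.2]{han2025} proved strong duality for this problem, with multipliers for both the budget and causality, together with the existence of a worst-case measure. \citet{jiang2024} obtained a different formula, in which the budget is dualized and causality is handled by a backward recursion.

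To our knowledge, Han's proof is the only one available for his theorem in its full generality. It verifies the hypotheses of a representation theorem for increasing convex functionals \citep{bartl2019}. To identify the conjugate functional, it refines the topology of the path space until the conditional kernels are continuous. It then uses weak compactness of the set of couplings, Sion's minimax theorem and Kantorovich duality.

Our contribution is a proof that replaces all these ingredients by one application of the Hahn--Banach theorem and one of the Riesz theorem. We list the properties that an optimal plan should have and construct a measure that has them all. Equality of the values and existence of an optimizer are therefore proved together. There is no preliminary case of compact domains, continuous costs or continuous kernels. The objective need only be bounded above, so the same proof covers \citet[Corollary 3.3]{han2025}, which required a further limiting argument.

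The individual devices are classical. The Hahn--Banach approach to measures with given marginals goes back at least to \citet{strassen1965}. Closest to our argument are the proofs of ordinary Kantorovich duality in \citet{edwards2010} and \citet[Appendix]{zaev2015}. Zaev also allows continuous linear constraints, which he adds afterwards by a minimax theorem. Giving the objective its own multiplier is a standard way to prove the Mazur--Orlicz theorem; see \citet{simons2003}. The fact that a fixed marginal makes continuity in that variable unnecessary underlies stable convergence \citep{jacod1981}, and \citet{lassalle2018} used it for causal plans. What we add is the combination of these devices in a single functional.

Section \ref{sec:form} sets up the problem. Section \ref{sec:dual} states the results, explains the idea and gives two examples. Section \ref{sec:conclude} concludes. Appendix \ref{sec:proofs} contains complete proofs.

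\section{Problem formulation}\label{sec:form}

We follow the notation of \citet{han2025}. For $t=1,\ldots,T$, let $\cX_t$ and $\cY_t$ be non-empty closed subsets of $\R^d$, possibly unbounded. Put
\[
\cX := \cX_1\times\cdots\times\cX_T,\qquad \cY := \cY_1\times\cdots\times\cY_T,\qquad \cZ:=\cX\times\cY .
\]
We abbreviate $(x_1,\ldots,x_t)$ to $x_{1:t}$, and similarly for products of spaces. The symbols $\cP$, $C_b$ and $C_c$ stand for Borel probability measures, bounded continuous functions and compactly supported continuous functions. The topology is always Euclidean. Functions of $x$ alone or of $y$ alone are also regarded as functions on $\cZ$.

Fix a reference measure $\hmu\in\cP(\cX)$. For $\nu\in\cP(\cY)$, let $\Pi(\hmu,\nu)$ consist of the plans $\pi\in\cP(\cZ)$ with marginals $\hmu$ and $\nu$. A plan is \emph{causal} if
\begin{equation}\label{eq:causal}
\pi(dy_{1:t}\,|\,x_{1:T})=\pi(dy_{1:t}\,|\,x_{1:t})\quad\text{a.s.},\qquad t=1,\ldots,T-1 .
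\end{equation}
This is the standard definition, which Han states in words and uses in his test functions. His display (2.4) has $y_t$ in place of $y_{1:t}$; Example 2 below shows that it must be read as \eqref{eq:causal}.

Write $\Pi_c(\hmu,\nu)$ for the causal plans in $\Pi(\hmu,\nu)$. A cost $c$ and a radius $\varepsilon>0$ determine
\[
\cW_c(\hmu,\nu):=\inf_{\pi\in\Pi_c(\hmu,\nu)}\int c\,d\pi,\qquad
\cB_\varepsilon:=\{\nu\in\cP(\cY):\cW_c(\hmu,\nu)\le\varepsilon\}.
\]
For an objective $f$, and with $\sup\emptyset=-\infty$, the primal value is
\begin{equation}\label{eq:primal}
J(\varepsilon;\hmu):=\sup_{\nu\in\cB_\varepsilon}\int f\,d\nu .
\end{equation}

\section{Duality}\label{sec:dual}

\subsection{Strong duality over the causal ball}

\begin{assumption}\label{assum}
The function $f:\cY\to\R$ is upper semicontinuous (u.s.c.) and bounded above, and $c:\cZ\to[0,\infty)$ is lower semicontinuous (l.s.c.).
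\end{assumption}

Fix Borel versions of the conditional kernels of $\hmu$. For a bounded Borel function $g$ on $\cX$, let
\[
P_tg(x):=\int g(x_{1:t},x'_{t+1:T})\,\hmu(dx'_{t+1:T}\,|\,x_{1:t})
\]
be its conditional expectation given $x_{1:t}$. The test function space $\Gamma$ is the linear span of
\begin{equation}\label{eq:gen}
h(y_{1:t})\,[g(x)-P_tg(x)],\qquad 1\le t<T,\quad h\in C_b(\cY_{1:t}),\quad g\in C_b(\cX).
\end{equation}
Its elements are bounded and Borel, but need not be continuous in $x$. The following observation is from \citet[Proposition 2.4]{backhoff2017}. We include its short proof in the Appendix.

\begin{lemma}\label{lem:causal}
A plan $\pi\in\cP(\cZ)$ with first marginal $\hmu$ is causal if and only if $\int\gamma\,d\pi=0$ for all $\gamma\in\Gamma$.
\end{lemma}

The dual value is
\begin{equation}\label{eq:dual}
\begin{aligned}
D(\varepsilon;\hmu)&:=\inf_{\lambda\ge0,\ \gamma\in\Gamma}\Big\{\lambda\varepsilon+\int F(x;\lambda,\gamma)\,\hmu(dx)\Big\},\\
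F(x;\lambda,\gamma)&:=\sup_{y\in\cY}\{f(y)-\lambda c(x,y)+\gamma(x,y)\}.
\end{aligned}
\end{equation}
The function $F$ is Borel\footnote{Write $\gamma(x,y)=a(x)\cdot h(y)$ with vector-valued $a$ and $h$, where $a$ is Borel and $h$ is continuous. The supremum of $f(y)-\lambda c(x,y)+\alpha\cdot h(y)$ over the compact set $\{y\in\cY:|y|\le n\}$ is u.s.c.\ in $(x,\alpha)$. Substitute $\alpha=a(x)$ and let $n\to\infty$.} and bounded above in $x$, so its integral is defined in $[-\infty,\infty)$.

\begin{theorem}\label{thm:main}
Let Assumption \ref{assum} hold, and suppose that the cost satisfies the growth condition
\begin{equation}\label{eq:growth}
\text{for each $k>0$ there is $r>0$ with $c\ge k$ on $\{(x,y)\in\cZ:|x-y|\ge r\}$.}
\end{equation}
Then $J(\varepsilon;\hmu)=D(\varepsilon;\hmu)$. If $\cB_\varepsilon$ is non-empty, the supremum in \eqref{eq:primal} is attained.
\end{theorem}

Theorem 3.2 of \citet{han2025} assumes in addition that $f$ is bounded below and that $\int c(x,x)\,\hmu(dx)\le\varepsilon$. The latter says that the causal plan $y=x$ meets the budget, so $\cB_\varepsilon$ is non-empty and both of Han's conclusions follow. His Corollary 3.3 is also a special case, since on compact domains \eqref{eq:growth} is vacuous and a real-valued u.s.c.\ function is bounded above.

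The idea is as follows. Write $D=D(\varepsilon;\hmu)$. In view of weak duality and Lemma \ref{lem:causal}, we need a measure $\pi$ such that
\begin{equation}\label{eq:goal}
\int u\,d\pi=\int u\,d\hmu,\qquad \int c\,d\pi\le\varepsilon,\qquad \int f\,d\pi\ge D,\qquad \int\gamma\,d\pi=0
\end{equation}
for all bounded Borel $u$ on $\cX$ and all $\gamma\in\Gamma$. For a function $\phi:\cZ\to\R$, the best upper bound on its integral that follows by combining these four requirements is
\begin{equation}\label{eq:p}
p(\phi):=\inf\Big\{\int u\,d\hmu+\lambda\varepsilon-sD\ :\ \phi\le u+\lambda c-sf-\gamma\ \text{ on }\cZ\Big\}.
\end{equation}
Here the infimum runs over bounded Borel $u$ on $\cX$, numbers $\lambda,s\ge0$ and $\gamma\in\Gamma$, with $\inf\emptyset=\infty$. The definition of $D$ gives $p(0)=0$. The Hahn--Banach and Riesz theorems then supply a measure dominated by $p$, and \eqref{eq:growth} forces its mass to be one. Testing the domination on suitable functions returns \eqref{eq:goal}.

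\subsection{Structural information}

Han also restricts the alternative measures to a prescribed class $\cV$. A small change in \eqref{eq:p} recovers his duality for that problem \citep[Theorem 3.5]{han2025}. No growth condition is needed, because both marginals are fixed in the inner problem.

\begin{theorem}\label{thm:struct}
Under Assumption \ref{assum}, every $\cV\subset\cP(\cY)$ satisfies
\begin{equation}\label{eq:struct}
\sup_{\nu\in\cB_\varepsilon\cap\cV}\int f\,d\nu
=\sup_{\nu\in\cV}\ \inf_{\lambda\ge0,\ \gamma\in\Gamma}\Big\{\lambda\varepsilon+\sup_{\pi\in\Pi(\hmu,\nu)}\int(f-\lambda c+\gamma)\,d\pi\Big\}.
\end{equation}
\end{theorem}

\subsection{Two examples}

The examples concern the hypotheses and are not used in the proofs. Capital letters denote the coordinates as random variables. The dualities of \citet{zhang2022} and \citet[Proposition 3.1]{jiang2024} require no growth of the cost. The first example shows that the dual \eqref{eq:dual} behaves differently. For a gap under conditional moment constraints with an unbounded objective, see \citet[Example 5]{chen2026}.

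\medskip
\noindent{\bf Example 1.} Let $C$ be the Cantor set, and write $z\in C$ as $\sum_{n\ge1}2e_n(z)3^{-n}$ with $e_n(z)\in\{0,1\}$. Take $T=2$ and $\cX=\cY=\{1,2,\ldots\}\times C$. Under $\hmu$, let $X_1=1$ and let the digits $e_n(X_2)$ be independent and fair. Set
\[
f(y)=e_{y_1}(y_2),\qquad c(x,y)=\one_{\{x_2\ne y_2\}},\qquad \varepsilon=1/4 .
\]
Then $f$ is bounded and continuous, $c$ is l.s.c., and $c(x,x)=0$, but \eqref{eq:growth} fails. Under a causal plan $Y_1$ is independent of $X_2$. Since $f(Y)\le e_{Y_1}(X_2)+c(X,Y)$, the primal value is at most $3/4$.

Every $\gamma\in\Gamma$ has the form $a(x)\cdot h(y_1)$ with bounded $\R^m$-valued $a,h$ and $\int a\,d\hmu=0$. Choose $n_1<n_2<\cdots$ such that $h(n_j)$ converges to some $h^*$. For $\hmu$-almost every $x$ we have $e_{n_j}(x_2)=1$ for infinitely many $j$. The points $y=(n_j,x_2)$ then give $F(x;\lambda,\gamma)\ge1+a(x)\cdot h^*$. Hence the dual value is at least $1$, and there is a gap.

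\medskip
\noindent{\bf Example 2.} Let $\cX=\cY=\{-1,1\}^3$, with $X_1=X_2=1$ and $X_3$ a fair sign. Take $f(y)=y_1y_2y_3$, $c(x,y)=\one_{\{x_3\ne y_3\}}$ and $\varepsilon=1/4$. Let $\gamma$ be given by \eqref{eq:gen} with $t=2$, $h=-y_1y_2$ and $g=x_3$. Then $F(x;2,\gamma)=0$ almost surely, so the dual value is at most $1/2$.

Now let $\xi$ be an independent fair sign and $Y=(\xi,\xi X_3,X_3)$. This plan has zero cost and $f(Y)=1$, and each of $Y_1$ and $Y_2$ is independent of $X$. Thus even weak duality would fail if \eqref{eq:causal} were imposed on single coordinates $y_t$ only.

\section{Conclusion}\label{sec:conclude}

Strong duality over a causal ball, including the existence of a worst-case measure, follows from the same two theorems that give ordinary Kantorovich duality. The growth of the cost enters once, to prevent loss of mass. Example 1 shows that some such hypothesis is necessary. We have not determined the weakest condition on $f$ and $c$ under which the primal and dual values agree.

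\appendix

\section{Proofs of Section \ref{sec:dual}}\label{sec:proofs}

Beyond elementary measure theory, we use only the following two results \citep[Theorems 5.6 and 7.2]{folland1999}.
\begin{itemize}
\item \emph{Hahn--Banach.} If $p$ is a real-valued sublinear functional on a real vector space, then there is a linear functional $\ell\le p$ on that space.
\item \emph{Riesz.} If $\cZ$ is a closed subset of a Euclidean space, then every positive linear functional on $C_c(\cZ)$ is integration against a Borel measure.
\end{itemize}

\begin{proof}[Proof of Lemma \ref{lem:causal}]
For $t<T$ and $h\in C_b(\cY_{1:t})$, put $H(x):=\int h(y_{1:t})\,\pi(dy\,|\,x)$. Condition \eqref{eq:causal} says that $H=P_tH$ almost surely for all such $t$ and $h$. Conditional expectation is self-adjoint in $L^2(\hmu)$, so
\[
\int h\,(g-P_tg)\,d\pi=\int H\,(g-P_tg)\,d\hmu=\int (H-P_tH)\,g\,d\hmu .
\]
This vanishes for all $g\in C_b(\cX)$ if and only if $H=P_tH$ almost surely.
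\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Write $J$ and $D$ for the two values, and note that $D\le M:=\sup f$. Let $\nu\in\cB_\varepsilon$, and let $\pi\in\Pi_c(\hmu,\nu)$ have finite cost. Integrating $f\le F+\lambda c-\gamma$ and using Lemma \ref{lem:causal} gives $\int f\,d\nu\le\int F\,d\hmu+\lambda\int c\,d\pi$. Taking the infimum over $\pi$, and then over $\lambda$ and $\gamma$, shows that $J\le D$.

If $D=-\infty$, then $J=D$ and every element of $\cB_\varepsilon$ is optimal. Assume therefore that $D$ is finite. It suffices to find $\pi\in\cP(\cZ)$ satisfying \eqref{eq:goal}. By Lemma \ref{lem:causal}, its second marginal $\nu^*$ then lies in $\cB_\varepsilon$, and $D\le\int f\,d\nu^*\le J\le D$.

\medskip
\noindent{\bf Step 1: The functional $p$.} Define $p$ by \eqref{eq:p}. It is increasing, $p(0)\le0$, and $p(\phi+m)=p(\phi)+m$ for constants $m$. We claim that $p(0)=0$. Suppose $0\le u+\lambda c-sf-\gamma$ and let $\delta>0$. Then
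\[
(s+\delta)f-\lambda c+\gamma\le u+\delta M .
\]
Using the pair $\big(\lambda/(s+\delta),\gamma/(s+\delta)\big)$ in \eqref{eq:dual} therefore gives
\[
(s+\delta)D\le\lambda\varepsilon+\int u\,d\hmu+\delta M ,
\]
and the claim follows as $\delta\downarrow0$. Consequently $\inf\phi\le p(\phi)\le\sup\phi$, so $p$ is finite on $C_c(\cZ)$. It is sublinear there, because the quadruples $(u,\lambda,s,\gamma)$ can be added and multiplied by positive constants.

\medskip
\noindent{\bf Step 2: A probability measure dominated by $p$.} By Hahn--Banach there is a linear $\ell\le p$ on $C_c(\cZ)$. It is positive, since $\psi\le0$ implies $\ell(\psi)\le p(\psi)\le0$. By Riesz there is thus a Borel measure $\pi$ with
\begin{equation}\label{eq:dom}
\int\phi\,d\pi\le p(\phi)
\end{equation}
for all $\phi\in C_c(\cZ)$. An l.s.c.\ function $\phi:\cZ\to[0,\infty)$ is the increasing limit of the non-negative functions
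\[
\phi_n(z):=\min\Big\{(n-|z|)^+,\ \inf_{z'\in\cZ}\big[\phi(z')+n|z-z'|\big]\Big\},
\]
which belong to $C_c(\cZ)$. Since $p(\phi_n)\le p(\phi)$, monotone convergence extends \eqref{eq:dom} to such $\phi$. In particular, $\pi(\cZ)\le p(1)=1$.

Given $k>0$, take $r$ as in \eqref{eq:growth} and so large that $\hmu(|x|>r)\le1/k$. Choose $\psi\in C_c(\cZ)$ with $0\le\psi\le1$ and $\psi=1$ on the compact set $\{(x,y)\in\cZ:|x|\le r,\ |x-y|\le r\}$. Then $1-\psi\le\one_{\{|x|>r\}}+c/k$. Applying \eqref{eq:dom} to $-\psi$, we get
\[
1-\pi(\cZ)\le1-\int\psi\,d\pi\le p(1-\psi)\le\frac{1+\varepsilon}{k}.
\]
Hence $\pi(\cZ)=1$. Adding constants now extends \eqref{eq:dom} to every l.s.c.\ $\phi:\cZ\to\R$ that is bounded below.

\medskip
\noindent{\bf Step 3: The measure $\pi$ satisfies \eqref{eq:goal}.} For $u\in C_b(\cX)$, the definition of $p$ gives
\[
p(\pm u)\le\pm\int u\,d\hmu,\qquad p(c)\le\varepsilon,\qquad p(-f)\le-D .
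\]
By \eqref{eq:dom}, the first marginal of $\pi$ is $\hmu$, $\int c\,d\pi\le\varepsilon$, and $\int f\,d\pi\ge D$.

Finally, let $\gamma=ha$ be as in \eqref{eq:gen}, with $a=g-P_tg$. For $b\in C_b(\cX)$, put $u:=\|h\|_\infty|a-b|$. The function $hb$ is bounded and continuous, $\gamma\le hb+u$, and $hb\le u+\gamma$. Therefore
\[
\int\gamma\,d\pi\le p(hb)+\int u\,d\hmu\le2\int u\,d\hmu=2\|h\|_\infty\|a-b\|_{L^1(\hmu)} .
\]
Since $C_b(\cX)$ is dense in $L^1(\hmu)$, we obtain $\int\gamma\,d\pi\le0$. Replacing $h$ by $-h$ gives equality, which extends to $\Gamma$ by linearity.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:struct}]
For fixed $\nu$, the infimum in \eqref{eq:struct} equals $\int f\,d\nu+G(\nu)$, where
\[
G(\nu):=\inf_{\lambda\ge0,\ \gamma\in\Gamma}\Big\{\lambda\varepsilon+\sup_{\pi\in\Pi(\hmu,\nu)}\int(\gamma-\lambda c)\,d\pi\Big\}.
\]
Scaling $(\lambda,\gamma)$ shows that $G(\nu)\in\{0,-\infty\}$. It remains to prove that $G(\nu)=0$ exactly when $\nu\in\cB_\varepsilon$. If $\nu\in\cB_\varepsilon$, restricting the supremum to causal plans gives $G(\nu)\ge0$ by Lemma \ref{lem:causal}.

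Conversely, suppose $G(\nu)=0$, and replace \eqref{eq:p} by
\[
p(\phi):=\inf\Big\{\int u\,d\hmu+\int v\,d\nu+\lambda\varepsilon\ :\ \phi\le u+v+\lambda c-\gamma\ \text{ on }\cZ\Big\},
\]
where $v$ ranges over the bounded Borel functions on $\cY$. If $\gamma-\lambda c\le u+v$, then $\int u\,d\hmu+\int v\,d\nu+\lambda\varepsilon\ge G(\nu)=0$. Thus $p(0)=0$, and $p$ has all the properties found in Step 1 above. In Step 2, choose $\psi=1$ on $\{|x|\le r,\ |y|\le r\}$. Then $p(1-\psi)\le\hmu(|x|>r)+\nu(|y|>r)$, which tends to zero as $r\to\infty$, so we again obtain a probability measure satisfying \eqref{eq:dom}. In Step 3, test with $\pm v$ for $v\in C_b(\cY)$ in place of $-f$. This gives $\pi\in\Pi_c(\hmu,\nu)$ with $\int c\,d\pi\le\varepsilon$, and hence $\nu\in\cB_\varepsilon$.
\end{proof}

\end{document}
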